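\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{center}
{\bf\large A Central Limit Theorem for the Determinant-Based Multiple Correlation Coefficient without Independent Components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The coefficient $\psi=\{1-(\det V)^{2/p}\}^{1/2}$ of Yang, Zhou, Xu and Beyer (2025) summarizes the linear association among $p$ variables with correlation matrix $V$. In high dimensions, its sampling theory has relied on Gaussian, independent component or elliptical models. We prove a central limit theorem for the sample coefficient, or equivalently for the log determinant of the sample correlation matrix, which (a) replaces these models by a uniform integrability condition on quadratic forms, (b) places no uniform bounds on the eigenvalues of $V$, (c) covers every dimension $p$ below the sample size $n$, and (d) has an explicit centering and scale that can be estimated from the data. A nondegeneracy condition is required, and so is a further regularity condition when $p/n\to1$. For log-concave populations with $p\to\infty$, all conditions hold automatically. The proof rests on an exact martingale for the determinant and on the real-rootedness of an associated polynomial.
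\end{abstract}

\section{Introduction}

When several variables play symmetric roles, it is useful to measure their association without declaring one of them to be the response. Yang et al.\ (2025) introduced a coefficient $\psi$ for this purpose. It is a function of the determinant of the correlation matrix $V$, so inference on $\psi$ requires the distribution of $\log\det\hat V$, where $\hat V$ is the sample correlation matrix. Their main theorem asserts a normal limit for $p<n$ when the data are linear combinations of independent components.

This log determinant has been studied extensively. For $V=I$ and independent entries, Gao et al.\ (2017) obtained a central limit theorem under finite fourth moments. Heiny and Parolya (2024) and Li et al.\ (2026) weakened the moment condition, the latter up to the square case. For $V\ne I$, Jiang (2019) treated Gaussian data whose smallest correlation eigenvalue exceeds $1/2$. Parolya et al.\ (2024) treated independent and identically distributed components when $V$ has bounded spectrum and $p/n$ has a positive limit. Yin et al.\ (2023) considered independent component and elliptical models in the proportional regime. Recently, Zhao (2026a,b) removed all restrictions on $V$ and $p/n$ for Gaussian data and obtained rates of convergence; the first of these papers lists an unrestricted non-Gaussian theorem as an open direction. For sample covariance matrices, Gu\'edon et al.\ (2013) and Yin and Zhou (2026) proved central limit theorems for linear spectral statistics with dependent coordinates, under structural conditions on the fourth moments.

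Each of the above results on $\log\det\hat V$ assumes a particular mechanism for generating the data. Such an assumption is hard to check, and it affects the answer: even for uncorrelated variables, dependence can shift the statistic by a full standard deviation. In this paper we dispense with it. Our limit theorem is expressed through four scalar summaries of the fourth moments of the population, and we show how to estimate them. It allows strongly correlated and nearly collinear variables, and dimensions ranging from fixed $p$ to $p=n-1$. It contains the theorem of Yang et al.\ (2025), after corrections explained in Remark \ref{rem1}, and it applies to every log-concave population of growing dimension.

For square matrices, the usual tool is Girko's method of perpendiculars (see Bao et al., 2015). When $p<n$, that method reveals the data one variable at a time and uses the independence of the components. We reveal one observation at a time and follow the conditional expectation of the determinant. This expectation is explicit, by the identity that underlies the mixed characteristic polynomials of Marcus et al.\ (2015). We control its derivatives with ideas from the theory of hyperbolic and stable polynomials (G\"uler, 1997; Br\"and\'en, 2007), and we prove the inequalities that we need. The expansion of the sample variances follows Parolya et al.\ (2024), and our bound on its remainder is a non-Gaussian analogue of one in Zhao (2026a).

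Section \ref{sec2} states the limit theorem and its studentized form. Section \ref{sec3} verifies the conditions for three families of populations, and Section \ref{sec4} discusses what remains open. All proofs are in the supplementary material that follows.

\section{Multiple Correlation Coefficient}
\label{sec2}

\subsection{Review of the coefficient}

Let $x_1,\ldots,x_n$ be independent copies of a $p$-dimensional random vector $X$ with mean $\mu$, nonsingular covariance matrix $\Sigma$ and correlation matrix $V$. The dimension and the distribution of $X$ may depend on $n$. With $\hat V$ the usual mean-centered sample correlation matrix, the population and sample coefficients are
\[
\psi=\sqrt{1-(\det V)^{2/p}},\qquad \hat\psi=\sqrt{1-(\det\hat V)^{2/p}} .
\]
Write
\begin{equation}\label{model}
W=\diag(\Sigma)^{-1/2}(X-\mu)=AY,\qquad AA^\T=V,\quad E(Y)=0,\quad \cov(Y)=I .
\end{equation}
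Thus $W$ is the standardized observation and $Y$ is a whitened one. Every $X$ has such a representation. The independent component model adds the requirement that $Y_1,\ldots,Y_p$ be independent, which we do not impose. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_\op$ for the operator norm.

\subsection{Theoretical results}

Let $q=|W|^2-|Y|^2$, and define
\[
\beta=\var(|Y|^2),\quad \gamma=\sum_{j=1}^p\var(W_j^2),\quad v=\var(q),\quad
\chi^2=\sum_{i,j,k,l}\operatorname{cum}(Y_i,Y_j,Y_k,Y_l)^2,
\]
where cum denotes the joint cumulant. These four numbers do not depend on the choice of $A$. Put
\[
\ell=-\log(1-p/n)-p/n,\qquad s_n^2=2\ell+\frac vn+\frac{\chi^2}{2n^2},
\]
and note that $n^2s_n^2\ge p^2+nv$. We use the following conditions.

\begin{itemize}
\item[(C1)] The variables $(Y^\T BY-\tr B)^2$, where $n$ varies and $B$ ranges over the symmetric matrices with $\|B\|=1$, are uniformly integrable.
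\item[(C2)] $\tr(V^2)=o(n^2s_n^2)$, and $E[q^2\mathbf 1\{|q|>\varepsilon ns_n\}]=o(ns_n^2)$ for every $\varepsilon>0$.
\item[(C3)] For some $\omega\in(0,1]$, the moments $E|Y^\T BY|^{2+\omega}$ are bounded uniformly over $n$ and over symmetric $B$ with zero diagonal and $\|B\|=1$. If $n-p$ does not tend to infinity, then also $P(|b_n^\T Y|\le t_n)\to0$ whenever $t_n\to0$ and $b_n$ are unit vectors with $\max_j|b_{nj}|\to0$.
\end{itemize}

Condition (C1) takes the place of independence, and (C3) is used only when $p/n\to1$. Condition (C2) excludes degenerate cases. Let $\eta=\|V-I\|^2$. Since $q=Y^\T(A^\T A-I)Y$, $\|A^\T A-I\|^2=\eta$ and $\tr(V^2)=p+\eta$, condition (C2) follows from (C1) whenever
\begin{equation}\label{suff}
\eta=O(v+p^2/n)\quad\text{and}\quad p+nv\to\infty .
\end{equation}

\begin{theorem}\label{thm1}
Let $2\le p<n$ and $p/n\to c\in[0,1]$. Assume (C1) and (C2), and also (C3) if $c=1$. Put $\sigma_n=2s_n/p$ and
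\[
\delta_n=2\Big[1-\frac np+\frac3{2p}\Big]\log\Big(1-\frac pn\Big)-2+\frac4n+\frac{\gamma-\beta}{np}-\frac{\chi^2}{2n^2p}.
\]
Then $P(\hat\psi<1)\to1$, and
\begin{equation}\label{clt}
\frac{\log(1-\hat\psi^2)-\log(1-\psi^2)-\delta_n}{\sigma_n}\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem1}
For independent components with $\kappa_l=E(Y_l^4)$, we have
\[
\gamma-\beta=\sum_l(\kappa_l-3)\Big(\sum_jA_{jl}^4-1\Big),\qquad
v=2\eta+\sum_l(\kappa_l-3)\{(A^\T A)_{ll}-1\}^2,
\]
and $\chi^2=O(p)$ is negligible. If $A=V^{1/2}$ and all $\kappa_l$ equal $\kappa$, then $v=2\eta$ and $\gamma-\beta=(\kappa-3)(\tau-p)$ with $\tau=\sum_{j,l}A_{jl}^4$. This is the form of Theorem 2 in Yang et al.\ (2025), whose printed statement needs three corrections.

First, their term $2/n$ should be $4/n$. The difference is asymptotic to $\sigma_n$ for Gaussian data with $V=I$, $p\to\infty$ and $c=0$. The corrected constant agrees with Corollary 3.5 of Zhao (2026a). Second, a condition such as (C2) is needed, since the limit is of chi-squared type when $p$ is fixed and $V=I$.

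Third, bounded fourth moments do not suffice. Let each $Y_l$ equal $\pm n$ with total probability $n^{-4}$ and be Gaussian otherwise, with overall variance one. Then $\kappa\to4$, although the whole sample is Gaussian with probability tending to one. If $c\in(0,1)$ and $V$ consists of identical $2\times2$ blocks with a fixed nonzero correlation, the kurtosis term displaces the centering by an amount of order $\sigma_n$.
\end{remark}

\begin{remark}
Under independent components, $\gamma-\beta$ vanishes when $V=I$. This fails in general. For the uniform distribution on a ball, $V=I$, $\beta=O(1)$ and $\gamma\sim2p$ as $p\to\infty$. The term $(\gamma-\beta)/(np)$ is then asymptotic to $\sigma_n$ if $c=0$.
\end{remark}

\subsection{Statistical inference}

We estimate the unknown quantities by splitting the sample; $\hat\psi$ itself still uses all $n$ observations. Let $n_1=\lceil(n+p)/2\rceil$ if $c<1$, and $n_1=\lceil n/2\rceil$ if $c=1$. Let $\bar x$ and $\hat\Sigma_1$ be the mean and covariance matrix, with divisor $n_1$, of the first $n_1$ observations. Write $\widehat{\var}$ for the empirical variance over the remaining observations, and set
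\[
Q(x)=(x-\bar x)^\T\diag(\hat\Sigma_1)^{-1}(x-\bar x).
\]
If $c=1$, take $\hat v=\widehat{\var}\{Q(x)\}$ and $\hat\beta=\hat\gamma=\hat\chi^2=0$. If $c<1$, put
\[
\Lambda(x,x')=(1-p/n_1)(x-\bar x)^\T\hat\Sigma_1^{-1}(x'-\bar x).
\]
Let $m_2$ and $m_4$ be the averages of $\Lambda^2$ and $\Lambda^4$ over disjoint consecutive pairs of the remaining observations. With $\hat\kappa_j$ the sample kurtosis of the $j$th variable, define
\begin{gather*}
\hat\chi^2=(m_4-3m_2^2)_+,\qquad \hat\varpi=\frac{2p^2}{n_1-p}+\frac{\hat\chi^2}{n_1},\qquad \hat\gamma=\sum_j(\hat\kappa_j-1),\\
\hat\beta=\widehat{\var}\{\Lambda(x,x)\}-\hat\varpi,\qquad
\hat v=\big[\widehat{\var}\{Q(x)-\Lambda(x,x)\}-\hat\varpi\big]_+ .
\end{gather*}
Substituting these estimators in $\delta_n$ and $\sigma_n$ gives $\hat\delta_n$ and $\hat\sigma_n$.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, $(\hat\delta_n-\delta_n)/\sigma_n\to0$ and $\hat\sigma_n/\sigma_n\to1$ in probability. Hence \eqref{clt} holds with $\hat\delta_n$ and $\hat\sigma_n$ in place of $\delta_n$ and $\sigma_n$.
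\end{theorem}

An asymptotic confidence interval for $\psi$ therefore has the limits
\[
\big[1-(1-\hat\psi^2)\exp(-\hat\delta_n\pm z\hat\sigma_n)\big]_+^{1/2},
\]
where $z$ is the two-sided normal critical value at the desired level.

\section{Examples}
\label{sec3}

\begin{proposition}\label{prop1}
Let $2\le p<n$. Conditions (C1)--(C3) hold in each of the following cases.
\begin{itemize}
\item[(a)] The $Y_l$ are independent, their fourth powers are uniformly integrable, $p+n\eta\to\infty$, and either $A=V^{1/2}$ or $\inf_{n,l}\kappa_l>1$.
\item[(b)] $X$ is elliptical, $(|Y|^2-p)/\sqrt p$ is bounded in $L^3$, and $p\to\infty$.
\item[(c)] $X$ has a log-concave density and $p\to\infty$.
\end{itemize}
\end{proposition}

In (b) and (c), $V$ is any sequence of nonsingular correlation matrices. Case (c) includes the uniform distribution on any convex body and a Gaussian distribution truncated to any convex set of positive probability. Its verification uses the variance bound of Letwin (2026).

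\section{Concluding Remarks}
\label{sec4}

Normal inference on $\psi$ does not require independent components or a bounded spectrum, but some limitations remain. Condition (C1) requires fourth moments, so Theorem \ref{thm1} does not contain the heavy-tailed results for $V=I$ cited above. It also forces $\beta=O(p)$, which excludes the multivariate $t$ distribution with fixed degrees of freedom when $p\to\infty$. We give no rate of convergence, and we do not know whether (C3) can be dropped. Finally, (C1) implies $\chi=O(p)$, and the terms in $\chi^2$ matter only if $\chi$ has order $p$. We do not know a population satisfying (C1) for which this occurs; keeping those terms lets us avoid any assumption on $\chi$.

\appendix
\section*{Supplementary Material}

\section{Notation}

The letter $C$ denotes constants independent of $n$. Passing to subsequences, we may assume that each of $p$ and $n-p$ is bounded or tends to infinity. Let $w_i$, $y_i$ and $q_i$ be the copies of $W$, $Y$ and $q$ corresponding to $x_i$. Put
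\[
d=p+1,\qquad z_i=(1,y_i^\T)^\T,\qquad \Xi_i=z_iz_i^\T-I,\qquad G_m=\sum_{i\le m}z_iz_i^\T,
\]
with coordinates indexed by $0,\ldots,p$. Then $E\Xi_i=0$. Test matrices $B$ are symmetric, and $\ip B{B'}=\tr(BB')$.

By (C1), linear forms $b^\T Y$ with $|b|=1$ have bounded fourth moments. Hence the variables $\ip B\Xi^2$ with $\|B\|=1$ are uniformly integrable, and the covariance operator $\cC$ of $\Xi$ is bounded. We have $\cC=2\,\mathrm{Id}+\cK$, where
\[
\cK_{ijkl}=E(z_iz_jz_kz_l)-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}
\]
is a symmetric tensor. As a $d^2\times d^2$ matrix, it has bounded operator norm. Let $\chi_0^2\le Cd^2$ be the sum of its squared entries. The matrix $B_j=E(Y_jYY^\T)$ satisfies $\|B_j\|^2=E\{Y_j(Y^\T B_jY-\tr B_j)\}\le C\|B_j\|$. Therefore $\chi_0^2=\chi^2+4\sum_j\|B_j\|^2+4=\chi^2+O(p)$.

\section{A martingale for the determinant}

Let $D_B$ denote differentiation in the matrix direction $B$. For $x=(a,B)$ with $a\in\mathbb R$, put $\cD_x=a+D_B$. We identify $B$ with $(0,B)$ and set $e=(1,I)$. Define
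\[
F_r(G)=\cD_e^r\det G=\sum_{\cS}(r)_{|\cS|}\det G[\cS^c],
\]
where $\cS$ ranges over the subsets of indices, $(r)_k$ is the falling factorial, and $G[\cS^c]$ is a principal submatrix. Suppose that $G\succeq0$, $r\ge1$ and $F_r(G)>0$. For $l\le r$, define the symmetric multilinear forms
\[
\Phi(x_1,\ldots,x_l)=\cD_{x_1}\cdots\cD_{x_l}F_{r-l}(G)/F_r(G).
\]
An argument equal to $e$ can be deleted, and $\Phi(e)=1$. Write $\bar B=B-\Phi(B)e$. Define a symmetric matrix $M$ and, for $r\ge2$, a self-adjoint operator $J$ by
\[
\ip MB=\Phi(B),\qquad \ip B{JB'}=\Phi(B)\Phi(B')-\Phi(B,B')=-\Phi(\bar B,\bar B').
\]
Put $u=\|M\|^2$ and $\lambda=\min(\sqrt u,2/r)$. Let $M\otimes M$ be the operator $B\mapsto MBM$.

\begin{lemma}\label{alg}
\begin{itemize}
\item[(i)] $0\preceq M\preceq I/r$ and $\tr M\le1$. Moreover, $(d-\operatorname{rank}G)/r^2\le u\le\|M\|_\op\le\min(\lambda,1/r)$.
\item[(ii)] If $r\ge2$, then $0\preceq J\preceq\lambda^2\,\mathrm{Id}$ and $\|J-M\otimes M\|_{\rm HS}^2\le2u\lambda^2$.
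\item[(iii)] If $r\ge3$, then $|\Phi(\bar B,\bar B,\bar B')|\le C\ip B{JB}\ip{B'}{JB'}^{1/2}$.
\item[(iv)] If $r\ge2$, then $(1-\tr M)^2u\le4\ip I{JI}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $t\mapsto\cD_{x+te}^r\det G$ has only real zeros, for any $x=(a,B)$. Suppose that $G\succ0$ and $\operatorname{Im}t>0$. A zero $\zeta$ of $f(\zeta)=\det\{G+\zeta(B+tI)\}$ equals $-y^*Gy/\{y^*(B+tI)y\}$ for some $y\ne0$, so it lies in the open upper half-plane. For any polynomial $f$ with this property, $\operatorname{Im}(f'/f)\ge0$ on the closed lower half-plane. Hence $(a+t)f+f'$ has the same property. Iterating $r$ times and setting $\zeta=0$ gives $\cD_{x+te}^r\det G\ne0$. The coefficients in $t$ are real, so all zeros are real. Singular $G$ follows by continuity, because the leading coefficient is $F_r(G)>0$.

Take $x=\bar B$, divide by $F_r(G)$, and factor the polynomial as $\prod_{i\le r}(t+t_i)$. Then $\sum t_i=0$, and Newton's identities give
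\[
\ip B{JB}=\frac{\sum t_i^2}{r(r-1)}\ge0,\qquad
|\Phi(\bar B,\bar B,\bar B)|=\frac{2|\sum t_i^3|}{r(r-1)(r-2)}\le5\ip B{JB}^{3/2}.
\]
Polarization and rescaling yield (iii).

By orthogonal invariance, we may assume that $G=\diag(g_i)$. Let $\cS$ be a random set with probabilities proportional to $(r)_{|\cS|}\prod_{i\notin\cS}g_i$. Put $\pi_i=P(i\in\cS)$ and $\pi_{ij}=P(i,j\in\cS)$. Differentiating the principal minors gives $M=\diag(M_i)$ with $M_i=\pi_i/r$. Since $|\cS|\le r$, and $\pi_i=1$ when $g_i=0$, this proves (i). Differentiating twice gives
\[
\ip B{JB}=\sum_{i\ne j}(M_iM_j-L_{ij})B_{ij}^2+\sum_{i,j}L_{ij}B_{ii}B_{jj},
\]
where $L_{ii}=M_i^2$ and $L_{ij}=M_iM_j-\pi_{ij}/\{r(r-1)\}$ for $i\ne j$. As $J\succeq0$, we have $L\succeq0$ and $|L_{ij}|\le M_iM_j$. Also $\tr L=u$, and
\[
r(r-1)L=\diag(\pi)-\cov(\mathbf 1_\cS)-\pi\pi^\T/r\preceq I .
\]
Thus $\|L\|_\op$ and the coefficients $M_iM_j-L_{ij}$, $i\ne j$, are at most $\min[u,1/\{r(r-1)\}]\le\lambda^2$. Finally, $\|J-M\otimes M\|_{\rm HS}^2\le2\|L\|^2\le2u\lambda^2$, which proves (ii).

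For (iv), let $s=r-2$ and $f=F_s$. Expanding $F_{r-1}=\cD_ef$ and $F_r=\cD_e^2f$ gives
\begin{gather*}
F_r^2\ip I{JI}=F_{r-1}^2-F_rF_{r-2}=\sum_{i,j}(\partial_if\,\partial_jf-f\,\partial_i\partial_jf),\\
(1-\tr M)M=\nabla f/F_r-JI,
\end{gather*}
where $\partial_i=\partial/\partial g_i$. Fix $i\ne j$, and let $\tilde F$ denote $F$ evaluated at the matrix with $g_i$ and $g_j$ deleted. Then
\[
f=g_ig_j\tilde F_s+s(g_i+g_j)\tilde F_{s-1}+s(s-1)\tilde F_{s-2},
\]
so the $(i,j)$ summand is $s^2\tilde F_{s-1}^2-s(s-1)\tilde F_s\tilde F_{s-2}$. This is clearly nonnegative if $s\le1$ or $\tilde F_s=0$. Otherwise it is nonnegative by the first identity and $J\succeq0$, applied to the smaller matrix. The diagonal summands are $(\partial_if)^2$. Hence $\|\nabla f\|^2/F_r^2\le\ip I{JI}$. Since also $\|JI\|^2\le\ip I{JI}$, the second identity proves (iv).
\end{proof}

From now on $r=n-m$, and $E_m$ is the conditional expectation given $z_1,\ldots,z_m$. The identity $\det(G+zz^\T)=(1+D_{zz^\T})\det G$ holds for all $G$, so
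\[
Z_m:=E_m\det G_n=F_r(G_m),\qquad Z_0=(n)_d .
\]
When $Z_m>0$, attach the subscript $m$ to the objects defined from $(G_m,r)$, and put $N_m=M_m-I/n$. At $m=0$,
\begin{equation}\label{start}
M_0=I/n,\qquad u_0=d/n^2,\qquad \ip B{J_0B}=\frac{\|B\|^2-(\tr B)^2/n}{n(n-1)} .
\end{equation}
The same determinant identity shows that $Z_{m+1}/Z_m=1+\xi_{m+1}$, where $\xi_{m+1}=\ip{M_m}{\Xi_{m+1}}$. If $Z_{m+1}>0$ and $l\le r-1$, it also gives
\[
\Phi_{m+1}(x_1,\ldots,x_l)=\Phi_m(x_1,\ldots,x_l,e+\Xi_{m+1})/(1+\xi_{m+1}).
\]
Apply this with one and with two arguments equal to $\bar B=B-\Phi_m(B)e$. Dropping the subscripts on the right, and noting that $\Phi_{m+1}(x)^2-\Phi_{m+1}(x,x)$ is unchanged when a multiple of $e$ is added to $x$, we get
\begin{align}
M_{m+1}&=M-J\Xi/(1+\xi) &&(r\ge2),\label{upM}\\
\ip B{J_{m+1}B}&=\ip B{JB}+\frac{\ip{JB}\Xi^2}{(1+\xi)^2}-\frac{\Phi(\bar B,\bar B,\bar\Xi)}{1+\xi} &&(r\ge3).\label{upJ}
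\end{align}

\section{Moment bounds along the martingale}

Let $T_0=\min\{m\ge1:|\xi_m|>1/2\}$, with $\min\emptyset=\infty$. Put
\[
g(t)=\mathbf 1\{|t|\le1/2\}/(1+t),\qquad \Delta_m=-g(\xi_{m+1})J_m\Xi_{m+1}.
\]
Then $M_{m+1}=M_m+\Delta_m$ if $m+1<T_0$. We have $0\le g\le2$ and $|g(t)-1|\le\min(1,2|t|)$. Consequently, for any $H$ known at time $m$,
\begin{equation}\label{step}
E_m\{g(\xi)\ip H\Xi\}^2\le C\|H\|^2,\qquad |E_m\,g(\xi)\ip H\Xi|\le C\sqrt{u_m}\,\|H\| .
\end{equation}

\begin{lemma}\label{lin}
For deterministic $B$,
\begin{align*}
E[\ip B{J_mB}\mathbf 1\{m<T_0\}]&\le C\ip B{J_0B}&&(m\le n-2),\\
E[\ip B{N_m}^2\mathbf 1\{m<T_0\}]&\le C\ip B{J_0B}/r&&(m\le n-1).
\end{align*}
\end{lemma}

\begin{proof}
Write $b_m=\ip B{J_mB}$. By Lemma \ref{alg}, $\|J_mB\|^2\le4b_m/r^2$, and $\Phi(\bar B,\bar B,\bar\Xi)=\ip H\Xi$ with $\|H\|\le Cb_m/r$. Use \eqref{upJ}, \eqref{step} and $u_m\le1/r$ to obtain
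\[
E_m[b_{m+1}\mathbf 1\{|\xi_{m+1}|\le1/2\}]\le(1+Cr^{-3/2})b_m .
\]
The product of these factors is bounded, which gives the first claim. On $\{m<T_0\}$, we have $\ip B{N_m}=\sum_{i<m}\mathbf 1\{i<T_0\}\ip B{\Delta_i}$. By \eqref{step} with $H=J_iB$, the martingale part of this sum has second moment at most $Cb_0\sum_{j>r}j^{-2}$. Its compensator has $L^2$ norm at most $Cb_0^{1/2}\sum_{j>r}j^{-3/2}$. This gives the second claim.
\end{proof}

Next, let $T\le T_0$ be a stopping time and $I_m=\mathbf 1\{m<T\}$. Suppose that, on $\{m<T\}$,
\[
u_m\le U_m,\qquad \|N_m\|\le\nu_m\le CU_m^{1/2},
\]
where $\nu_m$ is deterministic and either $U_m=1/r$ or $U_m$ is a constant $U\le C/n$. From here on, $\lambda_m$ denotes the deterministic bound $\min(U_m^{1/2},2/r)$, so that $U_m\le C\lambda_m$. If $H_i$ is known at time $i$ and $\|H_i\|\le h_i$ on $\{i<T\}$, with $h_i$ deterministic, then \eqref{step} and Doob's inequality give
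\begin{equation}\label{first}
E\max_{l\le m}\Big|\sum_{i<l}I_i\ip{H_i}{\Delta_i}\Big|\le C\Big(\sum_{i<m}h_i^2\lambda_i^4\Big)^{1/2}+C\sum_{i<m}h_i\lambda_i^2U_i^{1/2}.
\end{equation}

Define a symmetric four-linear form by
\[
\Theta(B_1,\ldots,B_4)=\sum\cK_{ijkl}\cK_{i'j'k'l'}(B_1)_{ii'}(B_2)_{jj'}(B_3)_{kk'}(B_4)_{ll'},
\]
and write $\Theta(M)=\Theta(M,M,M,M)$. It equals $\tr\{\cK(B_1\otimes B_2)\cK(B_3\otimes B_4)\}$, with Kronecker products. For a vector $h$, we have $\Theta(hh^\T,hh^\T,B,B')=\tr(HBHB')$ with $H=\cK(hh^\T)$. Hence
\begin{equation}\label{theta}
|\Theta(B_1,\ldots,B_4)|\le C\prod_i\|B_i\|,\qquad
|\Theta(hh^\T,hh^\T,B,B')|\le C|h|^4\|B\|_\op\|B'\|_\op .
\end{equation}
With all sums over $i<m$, set
\begin{align*}
\vartheta_m&=\Big(\sum U_i^3\lambda_i^4\Big)^{1/2}+\sum U_i^{5/2}\lambda_i,\\
\epsilon_m&=\Big\{\sum(\nu_i^2\lambda_i^4+U_i^4)\Big\}^{1/2}+\sum(U_i^{3/2}\lambda_i+\vartheta_i).
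\end{align*}

\begin{lemma}\label{quad}
For $m\le n-1$,
\begin{itemize}
\item[(a)] $E\,I_m|\Theta(M_m)-\chi_0^2/n^4|\le C\vartheta_m$;
\item[(b)] $E\,I_m|\ip{N_m}{\cK N_m}-m\chi_0^2/n^4|\le C\epsilon_m$;
\item[(c)] $E\max\big|\|N_l\|^2-\sum_{i<l}u_i^2\big|\le C\epsilon_m$, where the maximum is over $l\le\min(m,T)$ with $l<T_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one step $i<T$, drop the subscripts, and put $h=M_iz_{i+1}$. Since $|h|^2-u=\ip{M^2}\Xi$ and $\|M^2\|^2\le U\lambda^2$, we have $E_i(|h|^2-u)^2\le CU\lambda^2$. Write $\Delta=-hh^\T+\Gamma$, so that
\[
\Gamma=M^2-g(\xi)(J-M\otimes M)\Xi+\{1-g(\xi)\}(hh^\T-M^2).
\]
Lemma \ref{alg}(ii) and the bounds on $g$ give $E_i\|\Gamma\|^2\le C(U\lambda^2+U^3)\le CU\lambda^2$. By the Cauchy--Schwarz inequality, each of
\begin{equation}\label{second}
|h|^4-u^2,\qquad \|\Delta\|^2-u^2,\qquad \ip\Delta{\cK\Delta}-\ip{hh^\T}{\cK hh^\T}
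\end{equation}
has conditional $L^1$ norm at most $CU^{3/2}\lambda$. Part (c) follows by summing $\|N+\Delta\|^2-\|N\|^2=2\ip N\Delta+\|\Delta\|^2$ and using \eqref{first}.

For (a), note that $\Theta(M_0)=\chi_0^2/n^4$. The term of $\Theta(M+\Delta)-\Theta(M)$ that is linear in $\Delta$ is covered by \eqref{first}, with $h_i=CU_i^{3/2}$. The other terms are multiples of $\Theta(\Delta,\Delta,B,B')$ with $B,B'\in\{M,\Delta\}$. On $\{i+1<T\}$, we have $\Delta=M_{i+1}-M_i$, so $B$ and $B'$ have Frobenius norm $O(U^{1/2})$ and operator norm $O(\lambda)$. By \eqref{theta}, these terms are then at most
\[
C|h|^4\lambda^2+CU\|\Gamma\|(|h|^2+\|\Gamma\|).
\]
This has conditional mean $O(U^{5/2}\lambda)$, which proves (a).

For (b), the increment is $2\ip{\cK N}\Delta+\ip\Delta{\cK\Delta}$, and \eqref{first} covers its first term. By \eqref{second}, we may replace the second term by $\zeta_i=\ip{hh^\T}{\cK hh^\T}$. As $|\zeta_i|\le C|h|^4$, clipping $\zeta_i$ at $\pm CU^2$ changes it by $O(U^{3/2}\lambda)$ in $L^1$. The clipped and centered terms are orthogonal, so $E|\sum_{i<m}I_i(\zeta_i-E_i\zeta_i)|\le C\epsilon_m$. Finally, the symmetry of the tensor $\cK$ gives
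\[
E_i\zeta_i=\Theta(M)+3\ip{M^2}{\cK M^2}=\Theta(M)+O(U\lambda^2).
\]
Now apply (a).
\end{proof}

\section{The determinant of the whitened sample}

Write $s_0^2=2\ell+\chi^2/(2n^2)$. Sums over $m$ run from $0$ to $n-1$ unless stated otherwise.

\begin{proposition}\label{core}
Assume (C1) and $p\to\infty$, and also (C3) if $c=1$. There is a stopping time $T\le T_0$ such that the matrices $\tilde N_m=I_mN_m$ satisfy the following.
\begin{itemize}
\item[(a)] $\log(Z_n/Z_0)=\sum_m\ip{I/n+\tilde N_m}{\Xi_{m+1}}-(\beta/n+s_0^2)/2+o_P(\sqrt\ell)$.
\item[(b)] $\sum_m\ip{\tilde N_m}{\cC\tilde N_m}=s_0^2+o_P(\ell)$ and $\sum_mE\|\tilde N_m\|^2\le C\ell$. Also $\max_m\|\tilde N_m\|$ has a deterministic bound of order $o(\sqrt\ell)$.
\item[(c)] $\sum_m\ip{\tilde N_m}B=o_P(\sqrt{n\ell})\|B\|$ for any deterministic sequence $B$.
\end{itemize}
\end{proposition}

In both cases below we use
\begin{equation}\label{condvar}
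E_m\xi_{m+1}^2=\beta/n^2+(2/n)\ip{N_m}{\cC I}+\ip{N_m}{\cC N_m},\qquad \|\cC I\|\le C\sqrt d .
\end{equation}

\begin{proof}[Proof for $c<1$]
Put $\alpha=nu_0^2=d^2/n^3$, so that $\ell\asymp n\alpha\asymp(nu_0)^2$. Let $T$ be the minimum of $T_0$ and the first $m\le n-1$ with $\|N_m\|^2>2\alpha/(1-c)$. We may take $U_m=U=Cu_0$ and $\nu_m^2=C\alpha$. Then
\[
\sum\lambda_m\le C\log(ed),\qquad \sum\lambda_m^2\le CU^{1/2},\qquad \sum\lambda_m^4\le CU^{3/2}.
\]
Since $d\to\infty$, it follows that $\vartheta_m=o(U^2)$ and $\epsilon_m=o(\alpha)$ uniformly in $m$. By \eqref{first},
\begin{equation}\label{linI}
E|\ip{\tilde N_m}B|\le C(U^{3/4}+U)\|B\|=o(\sqrt\alpha)\|B\|,
\end{equation}
which proves (c). Uniform integrability gives $P(m<T,|\xi_{m+1}|>1/2)=o(U)$ uniformly in $m$. Hence $P(T=T_0\le n)\to0$.

We have $u_i=u_0+\|N_i\|^2+2\tr(N_i)/n$, and $E|\tr\tilde N_i|/n=o(U)$ by \eqref{linI}. So Lemma \ref{quad}(c) gives
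\[
\|N_l\|^2=\sum_{i<l}(u_0+\|N_i\|^2)^2+o_P(\alpha),
\]
uniformly over $l\le\min(n-1,T)$ with $l<T_0$. The deterministic sequence
\[
a_l=\frac1{n^2/d-l}-u_0\le\frac\alpha{1-d/n}
\]
satisfies the same recursion, with error $O(nU^3)=o(\alpha)$. On the relevant range each summand has Lipschitz constant $O(U)$, and $nU=O(1)$. The discrete Gronwall inequality gives $\max_l|\|N_l\|^2-a_l|=o_P(\alpha)$ over the same range of $l$. In particular, the threshold defining $T$ is crossed with probability tending to zero, and $P(T>n)\to1$. Since $\sum_ma_m=\ell\{1+o(1)\}$, part (b) follows from Lemma \ref{quad}(b) and $\cC=2\,\mathrm{Id}+\cK$.

The variables $I_m\xi_{m+1}^2/U$ are uniformly integrable. Therefore $\sum_mE\,I_m\xi_{m+1}^2\min(1,|\xi_{m+1}|)=o(nU)$, and truncation gives $\sum_mI_m(\xi_{m+1}^2-E_m\xi_{m+1}^2)=o_P(nU)$. On $\{T>n\}$, Taylor's formula yields
\[
\log(Z_n/Z_0)=\sum_m\xi_{m+1}-\tfrac12\sum_mE_m\xi_{m+1}^2+o_P(\sqrt\ell).
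\]
Together with \eqref{condvar}, (b) and (c), this proves (a).
\end{proof}

For later use, we record what this argument gives for $M=M_{n-1}$ and $N=N_{n-1}$ when $c<1$:
\begin{equation}\label{end}
\begin{gathered}
n^2\ip N{\cC N}=\frac{2p^2}{n-p}+\frac{\chi^2}n+o_P(p^2/n),\qquad \|N\|^2=O_P(\alpha),\\
\ip NB=o_P(\sqrt\alpha)\|B\|,\qquad n^4\Theta(M)=\chi^2+o_P(p^2),\qquad \|M\|_\op=o_P(\sqrt{u_0}).
\end{gathered}
\end{equation}
Only the last assertion is new. To prove it, let $j=\min(n,\lceil U^{-2/3}\rceil)$. We have $\|M_{n-j}\|_\op\le1/j=o(\sqrt U)$. Also $E_i\|\Delta_i\|^2\le CU^2$ and $\|E_i\Delta_i\|\le C\sqrt U\lambda_i^2$ for $i<T$. Hence $\|M_{n-1}-M_{n-j}\|=O_P(\sqrt j\,U)=o_P(\sqrt U)$.

\begin{proof}[Proof for $c=1$]
Take $T=T_0$, $U_m=1/r$ and $\nu_m^2=2/r$. Put $k=n-d\ge0$, so that $\ell=\log\{n/(k+1)\}+O(1)\to\infty$. Lemma \ref{lin} and \eqref{start} give
\begin{equation}\label{linII}
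E\ip{\tilde N_m}B^2\le C\|B\|^2/(rn^2).
\end{equation}
Hence $\sum_m\ip{\tilde N_m}B=O_P(n^{-1/2})\|B\|$, which proves (c). Here $\vartheta_m\le Cr^{-5/2}$ and $\epsilon_m\le Cr^{-3/2}$, so Lemma \ref{quad}(b) gives
\begin{equation}\label{KII}
\sum_mE|\ip{\tilde N_m}{\cK\tilde N_m}|\le C .
\end{equation}

{\it Step 1: the size of $u_m$.} Since $G_m$ has rank at most $m$, Lemma \ref{alg}(i) gives
\begin{equation}\label{urank}
(r-k)/r^2\le u_m\le1/r\qquad(m<T).
\end{equation}
Suppose that $k\ge1$ and $r\ge2$. We have $1-\tr M_0=k/n$ and $\ip I{J_0I}\le k/n^2$. By Lemma \ref{lin}, the event that $m<T$ and $1-\tr M_m<k/(2n)$ has probability at most $C/k$. If instead $1-\tr M_m\ge k/(2n)$, Lemma \ref{alg}(iv) gives $u_m\le16n^2\ip I{J_mI}/k^2$. Using Lemma \ref{lin} again, and $u_m\le1$, we obtain
\begin{equation}\label{uk}
E(I_mu_m)\le C/k .
\end{equation}
Fix an integer $R\ge2$, and let $\cE_R=\{T>n-R\}$. Apply \eqref{urank} for $r>k$, apply \eqref{uk} for $2\le r\le k$, and note that $|\|N_m\|^2-u_m|\le2/n$. This shows that $\sum_mE\|\tilde N_m\|^2\le\ell+C$ and, with \eqref{KII}, that
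\begin{equation}\label{varII}
\sum_m\ip{\tilde N_m}{\cC\tilde N_m}=2\ell+O_P(1)\qquad\text{on }\cE_R .
\end{equation}

{\it Step 2: the first $n-R$ observations.} Let $\Pi$ be the orthogonal projection onto the symmetric matrices supported on the diagonal and on row and column $0$. Its range has dimension at most $2d$. Decompose
\[
\xi_{m+1}=\xi'+\xi^\circ,\qquad \xi'=\ip I\Xi/n+\ip{\Pi N_m}\Xi,\qquad \xi^\circ=\ip{M_m-\Pi M_m}\Xi .
\]
By \eqref{linII}, $E\|\Pi\tilde N_m\|^2\le C/(rn)$, and therefore $E(I_m\xi'^2)\le C/n$. Uniform integrability gives $P(|\ip I\Xi|/n>1/6)=o(1/n)$. Condition (C3) gives $E(I_m|\xi^\circ|^{2+\omega})\le Cr^{-1-\omega/2}$. A union bound now yields
\begin{equation}\label{ER}
P(\cE_R^c)\le CR^{-\omega/2}+o(1),
\end{equation}
with $C$ independent of $R$.

For $|\xi|\le1/2$, we have $|\log(1+\xi)-\xi+\xi^2/2|\le C(\xi'^2+|\xi^\circ|^{2+\omega})$, and these bounds have bounded total expectation. Also $\sum_mE\,I_m|\xi^2-(\xi^\circ)^2|\le C\sum_r\{n^{-1}+(nr)^{-1/2}\}\le C$. The von Bahr--Esseen inequality for martingale differences, with exponent $1+\omega/2$, shows that $\sum_{m<n-R}I_m\{(\xi^\circ)^2-E_m(\xi^\circ)^2\}=O_P(1)$. Combining these facts with \eqref{condvar}, \eqref{linII} and \eqref{varII} gives
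\begin{equation}\label{bulk}
\log(Z_{n-R}/Z_0)=\sum_{m<n-R}\xi_{m+1}-\ell+O_P(1)\qquad\text{on }\cE_R .
\end{equation}

{\it Step 3: the last $R$ observations.} We show by induction on $m=n-R,\ldots,n-1$ that $\log(1+\xi_{m+1})=O_P(1)$ on $\cE_R$. As $E_m(1+\xi_{m+1})=1$, it suffices to prove that $1/(1+\xi_{m+1})=O_P(1)$.

Suppose first that $k\to\infty$. By \eqref{uk}, $u_m=o_P(1)$ at $m=n-R$. Whenever this holds, $\xi_{m+1}=o_P(1)$. If $r\ge2$, Lemma \ref{alg}(ii) gives $E_m\|J\Xi\|^2\le Cu_m^2$, and then \eqref{upM} gives $u_{m+1}=o_P(1)$.

Suppose now that $k$ is bounded. By \eqref{linII}, $\|\diag M_m\|=o_P(1)$ at $m=n-R$. Assume this at time $m$, and fix $\varepsilon>0$. If $u_m\le\varepsilon$, then $1+\xi_{m+1}\ge1/2$ with conditional probability at least $1-C\varepsilon$. If $u_m>\varepsilon$, the largest eigenvalue of $M_m$ exceeds $\varepsilon$, by Lemma \ref{alg}(i). A corresponding unit eigenvector $b$ satisfies $\varepsilon b_j^2\le(M_m)_{jj}$ for every $j$, and
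\[
1+\xi_{m+1}=1-\tr M_m+z_{m+1}^\T M_mz_{m+1}\ge\varepsilon(b^\T z_{m+1})^2 .
\]
Since $\max_j|b_j|=o_P(1)$ on this event, including $j=0$, (C3) gives $\limsup P(\cE_R,\,1+\xi_{m+1}\le t_n)\le C\varepsilon$ for every $t_n\to0$. As $\varepsilon$ is arbitrary, $1/(1+\xi_{m+1})=O_P(1)$.

To continue the induction when $r\ge2$, let $B$ have a single nonzero entry, equal to $1$, at $(j,j)$. Then $D_B^2\det=0$, so $\|JB\|^2\le\ip B{JB}=M_{jj}^2$. Hence $E_m\|\diag(J\Xi)\|^2\le C\|\diag M_m\|^2$, and \eqref{upM} gives $\|\diag M_{m+1}\|=o_P(1)$.

The last $R$ terms of the sum in (a) are also $O_P(1)$, and $\beta/n+\chi^2/n^2=O(1)$. By \eqref{varII}, \eqref{bulk} and Step 3, the errors in (a) and (b) are $O_P(1)$ on $\cE_R$ for each fixed $R$. Since $\ell\to\infty$, letting $R\to\infty$ in \eqref{ER} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Let $S_Y$ be the sample covariance matrix of the $y_i$, and let $S_j$ be the sample variance of the $j$th coordinate of the $w_i$, both with divisor $n$. Then
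\begin{equation}\label{decomp}
\tfrac p2\{\log(1-\hat\psi^2)-\log(1-\psi^2)\}=\log\det S_Y-\sum_j\log S_j .
\end{equation}
If $p$ is bounded, Taylor's formula shows that the right side is $-n^{-1}\sum_iq_i+O_P(1/n)$. In this case $\delta_n=O(1/n)$ and $s_n^2=v/n+O(n^{-2})$. Condition (C2) gives $ns_n\to\infty$ and the Lindeberg condition, so the theorem follows. Assume henceforth that $p\to\infty$.

We first treat the sample variances. Let $f_i=(w_{ij}^2-1)_{j\le p}$, let $\Omega=\cov(f_i)$, and let $\bar f$ and $\bar w$ denote sample means. Then $S_j-1=\bar f_j-\bar w_j^2$. By (C1),
\[
b^\T\Omega b\le C\|A^\T\diag(b)A\|^2=C\sum_{j,l}b_jb_lV_{jl}^2 .
\]
So $\Omega$ is dominated by a constant multiple of the entrywise square of $V$. Hence
\begin{equation}\label{Om}
\|\Omega\|^2\le C\sum_{j,l}V_{jl}^4\le C\tr(V^2).
\end{equation}
The variables $f_{ij}^2$ are uniformly integrable. Splitting each $f_{ij}$ into a bounded centered part and a part that is small in $L^2$ shows that the $n\bar f_j^2$ are uniformly integrable too. Since $E\bar w_j^4\le C/n^2$, so are the $n(S_j-1)^2$. A union bound gives
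\begin{equation}\label{maxS}
\max_j(|S_j-1|+|\bar w_j|)=o_P(1).
\end{equation}
As $\sum_j(S_j-1)^2=O_P(p/n)$, Taylor's formula yields
\[
\sum_j\log S_j=\frac1n\sum_i(|w_i|^2-p)-|\bar w|^2-\tfrac12|\bar f|^2+o_P(p/n).
\]
Here $|\bar w|^2$ has mean $p/n$ and variance at most $C\tr(V^2)/n^2=o(s_n^2)$. In
\[
|\bar f|^2=n^{-2}\sum_i|f_i|^2+n^{-2}\sum_{i\ne l}f_i^\T f_l,
\]
the first term is $\gamma/n+o_P(p/n)$, because $|f_i|^2/p$ is uniformly integrable. The second term is centered, and its variance is at most $2\|\Omega\|^2/n^2=o(s_n^2)$. Consequently,
\begin{equation}\label{diag}
\sum_j\log S_j=\frac1n\sum_i(|w_i|^2-p)-\frac pn-\frac\gamma{2n}+o_P(s_n).
\end{equation}

Next, $\det G_n=n^d\det S_Y$. Therefore $\log\det S_Y=\log(Z_n/Z_0)+\sum_{j\le p}\log(1-j/n)$. By Stirling's formula,
\[
\sum_{j\le p}\log(1-j/n)=(p-n+\tfrac12)\log(1-p/n)-p+O\Big(\frac p{n(n-p)}\Big).
\]
The error is $o(s_n)$, because $s_n\ge p/n$, and $s_n\to\infty$ if $n-p$ is bounded. Combining this with \eqref{diag} and Proposition \ref{core}(a), we find that \eqref{decomp} equals
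\[
\frac{p\delta_n}2+\sum_m\Big\{\ip{\tilde N_m}{\Xi_{m+1}}-\frac{q_{m+1}}n\Big\}+o_P(s_n).
\]

The summands are martingale differences. Write $q=\ip{B_0}\Xi$, and note that $\|\cC B_0\|^2\le C\ip{B_0}{\cC B_0}=Cv$. By Proposition \ref{core}(b) and (c), the conditional variances sum to
\[
s_0^2+o_P(\ell)+v/n+o_P(\sqrt{\ell v/n})=s_n^2\{1+o_P(1)\}.
\]
The terms $q_{m+1}/n$ satisfy the Lindeberg condition by (C2). The terms $\ip{\tilde N_m}{\Xi_{m+1}}$ satisfy it by uniform integrability and Proposition \ref{core}(b). The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves \eqref{clt}. Proposition \ref{core}(a) also gives $P(Z_n>0)\to1$, so that $P(\hat\psi<1)\to1$. \qed

\section{Proof of Theorem \ref{thm2}}

We condition on the first $n_1$ observations. Both parts of the sample have size of order $n$. We use the following standard consequence of truncation. Suppose that $\zeta$ is centered, $E\zeta^2=O(b)$, and $E[\zeta^2\mathbf 1\{|\zeta|>\varepsilon\sqrt{nb}\}]=o(b)$ for every $\varepsilon>0$. Then
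\begin{equation}\label{lln}
\widehat{\var}(\zeta)=E\zeta^2+o_P(b).
\end{equation}
The hypotheses are preserved under addition. They hold for $q$ with $b=ns_n^2$, and for $\ip B\Xi$ whenever $\|B\|^2=O(b)$.

For the study of $Q$, compute $S_j$, $\bar f$ and $\bar w$ from the first part of the sample. Up to an additive constant,
\[
Q-|W|^2=\sum_j(S_j^{-1}-1)(W_j^2-1)-2\sum_jS_j^{-1}\bar w_jW_j .
\]
By \eqref{maxS}, the two coefficient vectors differ from $-\bar f$ and $\bar w$ by $O_P(p/n)$ in $\ell^1$ norm. The entries of $\Omega$ and $V$ are bounded. So, by \eqref{Om} and (C2), the conditional variance of $Q-|W|^2$ is at most
\[
C(\bar f^\T\Omega\bar f+\bar w^\T V\bar w)+O_P(p^2/n^2)=O_P\{\tr(V^2)/n+p^2/n^2\}=o_P(ns_n^2).
\]
We may therefore replace $Q$ by $|W|^2$ in $\hat v$.

If $c=1$, then $\beta=O(n)=o(ns_n^2)$, and \eqref{lln} gives $\hat v=v+o_P(ns_n^2)$. The terms omitted from $p\delta_n/2$ and $s_n^2$ are $O(1)$, while $s_n\to\infty$. This proves the theorem for $c=1$.

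If $p$ is bounded, then $\hat\beta$, $\hat\gamma$ and $\hat\chi^2$ are $O_P(1)$. The conditional variance of $\Lambda(x,x)-|Y|^2$ is $O_P(1/n)$, and so is $\hat\varpi$. Since $ns_n\to\infty$, the theorem again follows from \eqref{lln}.

Finally, let $c<1$ and $p\to\infty$. Apply \eqref{end} with sample size $n'=n_1+1$, noting that $p/n'\to2c/(1+c)<1$. At $r=1$, we have $M=(1-\tr M)G_{n_1}^{-1}$, where $1-\tr M=(n_1-p)/n'-\tr N$. Block inversion of $G_{n_1}$ gives
\[
\Lambda(x,x')=\theta n'z^\T Mz'-(1-p/n_1),\qquad \theta=\frac{n_1-p}{n'(1-\tr M)}=1+o_P\{(p/n)^{3/2}\}.
\]
Thus $\Lambda(x,x)$ is a constant plus $\ip{I+H}\Xi$, where $H=(\theta-1)I+\theta n'N$. Let $\varpi=2p^2/(n_1-p)+\chi^2/n_1$. By \eqref{end},
\[
\|H\|^2=O_P(p^2/n),\qquad \ip H{\cC H}=\varpi+o_P(p^2/n),\qquad \ip HB=o_P(p/\sqrt n)\|B\|
\]
for deterministic $B$. Take $B=\cC I$ and $B=\cC B_0$, and apply \eqref{lln}, to obtain
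\[
\widehat{\var}\{\Lambda(x,x)\}=\beta+\varpi+o_P(p),\qquad
\widehat{\var}\{Q(x)-\Lambda(x,x)\}=v+\varpi+o_P(ns_n^2).
\]

For independent $z$ and $z'$, conditionally on $M$, we have $E(z^\T Mz')^2=u$ and
\[
E(z^\T Mz')^4=3u^2+\Theta(M)+6\tr(M^4)+6\ip{M^2}{\cK M^2}.
\]
The last two terms are $o_P(u_0^2)$ by \eqref{end}. With $h=Mz$, the variable $|h|^4/u^2$ is uniformly integrable, and so is $(h^\T z')^4/|h|^4$ conditionally on $h$. Hence $(z^\T Mz')^4/u^2$ is uniformly integrable. The weak law of large numbers gives $\hat\chi^2=n'^4\Theta(M)+o_P(p^2)=\chi^2+o_P(p^2)$, and therefore $\hat\varpi=\varpi+o_P(p^2/n)$.

The weak law also gives $n^{-1}\sum_{i,j}w_{ij}^4=\gamma+p+o_P(p)$. Together with \eqref{maxS} and Minkowski's inequality, this shows that $\hat\gamma=\gamma+o_P(p)$. We have proved that $\hat\beta-\beta$ and $\hat\gamma-\gamma$ are $o_P(p)$, that $\hat\chi^2-\chi^2=o_P(p^2)$, and that $\hat v-v=o_P(ns_n^2)$. Since $s_n\ge p/n$, the theorem follows. \qed

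\section{Proof of Proposition \ref{prop1}}

(a) Two applications of Burkholder's inequality bound the off-diagonal part of $Y^\T BY$ in $L^4$ by $C\|B\|$. For the diagonal part, split each $Y_l^2-1$ into a bounded centered variable and one with uniformly small variance. This gives (C1) and the first part of (C3). Lyapunov's theorem gives the second part. By Remark \ref{rem1}, $v=2\eta$ if $A=V^{1/2}$, and $v\ge\min(2,\min_l\kappa_l-1)\eta$ in general. Thus \eqref{suff} holds.

(b) Write $Y=\rho Y^\circ$, where $Y^\circ$ is uniform on the unit sphere and independent of $\rho$. With $B'=B-(\tr B/p)I$,
\[
Y^\T BY-\tr B=\rho^2(Y^\circ)^\T B'Y^\circ+(\rho^2-p)\tr B/p .
\]
The polar decomposition of a Gaussian vector bounds $(Y^\circ)^\T B'Y^\circ$ in $L^4$ by $C\|B\|/p$. So the display is bounded in $L^3$ by $C\|B\|$. Also $b_n^\T Y\to N(0,1)$ in distribution for unit vectors $b_n$. This gives (C1) and (C3). Finally, $v=2\eta E(\rho^4)/\{p(p+2)\}\ge\eta$, so \eqref{suff} holds.

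(c) We use two results about log-concave vectors. Letwin (2026, Theorem 1.2) proved that $\var(Y^\T BY)\le8\|B\|^2$ when $Y$ is isotropic and log-concave. Also, the $L^4$ norm of a polynomial of degree at most two in a log-concave vector is at most an absolute constant times its $L^2$ norm (Carbery and Wright, 2001). These give (C1) and the first part of (C3). They also give $Eq^4\le Cv^2$, and hence the second part of (C2). The second part of (C3) holds because one-dimensional log-concave densities with variance one are uniformly bounded.

It remains to bound $\tr(V^2)$. Let $\lambda_*$ be the largest eigenvalue of $V$, with unit eigenvector $b$. The variable $b^\T W$ is centered and has bounded kurtosis. So $P(\pm b^\T W\ge c_0\sqrt{\lambda_*})\ge2c_0$ for both signs, with an absolute constant $c_0>0$. Put $t=\{2\var(|W|^2)/c_0\}^{1/2}$, so that $P(||W|^2-p|>t)\le c_0/2$. Each of the two sets
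\[
\{w:|w|^2\le p+t,\ \pm b^\T w\ge c_0\sqrt{\lambda_*}\}
\]
then has probability at least $c_0$. By log-concavity, so does the set of midpoints between them. The parallelogram law gives $|w|^2\le p+t-c_0^2\lambda_*$ on that set. This forces $p+t-c_0^2\lambda_*\ge p-t$, and therefore $\lambda_*\le Ct\le C(\sqrt v+\sqrt p)$. Hence
\[
\tr(V^2)\le p\lambda_*\le C(p\sqrt v+p^{3/2})=o(p^2+nv),
\]
which completes the verification of (C2). \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bao, Z., Pan, G. and Zhou, W. (2015). The logarithmic law of random determinant. {\it Bernoulli} 21.

Br\"and\'en, P. (2007). Polynomials with the half-plane property and matroid theory. {\it Adv. Math.} 216.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.} 8.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: the central limit theorem and its applications. {\it J. R. Stat. Soc. B} 79.

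Gu\'edon, O., Lytova, A., Pajor, A. and Pastur, L. (2013). The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one. arXiv:1310.2506.

G\"uler, O. (1997). Hyperbolic polynomials and interior point methods for convex programming. {\it Math. Oper. Res.} 22.

Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

Heiny, J. and Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 60.

Jiang, T. (2019). Determinant of sample correlation matrix with application. {\it Ann. Appl. Probab.} 29.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. {\it Ann. of Math.} 182.

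Parolya, N., Heiny, J. and Kurowicka, D. (2024). Logarithmic law of large random correlation matrices. {\it Bernoulli} 30.

Yang, K., Zhou, Y., Xu, W. and Beyer, K. (2025). A new multiple correlation coefficient without specifying the dependent variable. arXiv:2504.15372.

Yin, Y., Zheng, S. and Zou, T. (2023). Central limit theorem of linear spectral statistics of high-dimensional sample correlation matrices. {\it Bernoulli} 29.

Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

Zhao, H. (2026a). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.

Zhao, H. (2026b). Sharp Berry--Esseen bounds for the log determinant of a Gaussian sample correlation matrix. arXiv:2608.12242.

\endgroup
\end{document}
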